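\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Gradient Descent Learns to Track Every Finite Automaton:\\
What Idle Units Force in Recurrent Networks}
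\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network that can represent an automaton need not learn it. Algebra gives the width at which an exact solution exists, yet training often misses that solution. We prove that noisy gradient descent, with a penalty on exploding sensitivities, learns to track every finite automaton using polynomial width, data and time. The theorem holds for the standard $\tanh$ Elman network and for the matrix recurrence that assigns one operator to each letter. The input distribution is arbitrary. Each training word has a uniformly random length and carries one label, its final state, and labels are never fed to the network. For groups, solvable or not, the loss is cross-entropy. For general automata it is a smoothed squared $\ell_1$ distance. The square loss covers infinite rotation groups and noisy labels, including next-letter prediction. The proof rests on idle units, which a wide network of bounded norm always has. Second-order stationarity in their weights makes the network as good as any rule that applies a letter-dependent matrix to its own previous output. The true transition is such a rule, and the comparison telescopes over lengths. Without the penalty, the same argument excludes bad local minima of bounded norm and sensitivity. Fixed features need exponential dimension for these tasks, and under a standard cryptographic assumption no efficient algorithm can do without either the short words or the informative labels.
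\end{abstract}

\section{Introduction}
A recurrent network tracks state by composing one update per letter, and it is now well understood which compositions it can represent. \citet{sarkar2026} determine the least width at which an orthogonal recurrence composes a finite group exactly, and show how that width depends on the readout. Their experiments also show how little existence guarantees. Training succeeds in about one attempt in $25$ for $C_{10}$ and one in $18$ for $S_5$, and their theory does not say when it will. \citet{shakerinava2026} find the same gap in diagonal models, and \citet{marchetti2026} list the learning dynamics of recurrent networks as a major open problem. The question goes back to the first experiments on training such networks to imitate automata \citep{cleeremans1989,giles1992}.

The difficulty is that the hidden state has to be invented. The network sees a word and its final state, and nothing in between. The map from weights to prediction has depth equal to the length of the word, and the target may be a parity or a product in a non-solvable group. Linearizing at the initial weights cannot work, because fixed features need exponential dimension even for two-state automata.

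We show that descent nevertheless succeeds in polynomial time, for every finite automaton and every input distribution, once the network is wide and its sensitivities are kept from exploding. The reason is a rule that the network can always try: \emph{predict the previous state, then take one step}. An idle unit can copy the previous output, multiply it by a function of the current letter, and add the result to the present output. If this would lower the loss, the Hessian has a negative direction. At a second-order stationary point, therefore, the predictions at length $t$ are on average no worse than those at length $t-1$ advanced by the true transition. The true transition does not increase the loss, and length zero is trivial. Summing over lengths leaves no room for error at any of them.

Section~\ref{sec:model} states the learning theorem. Section~\ref{sec:idle} derives what idle units force at stationary points, and Section~\ref{sec:descent} shows that descent reaches such a point. Section~\ref{sec:limits} shows that the assumptions on the data cannot be dropped. The main text sketches the longer arguments, and Appendix~\ref{app:proofs} proves them in full.

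To our knowledge this is the first polynomial-time guarantee that gradient training of a nonlinear recurrent network learns arbitrary automata without teacher forcing. The polynomials are large, the networks are far wider than the representational minimum, and we report no experiments.

\section{Recurrent networks and random prefixes}\label{sec:model}
Let $\Sigma$ have $k$ letters. A word $a_1\cdots a_\tau$ is preceded by a start symbol $a_0=\star$. With $x_{-1}=0$, a network of width $d$ computes
\begin{equation}\label{eq:net}
z_t=R_{a_t}x_{t-1}+v_{a_t},\qquad x_t=\sigma(z_t+u_{a_t}),\qquad y_t=Wx_t\in\R^r .
\end{equation}
In the \emph{Elman network} \citep{elman1990}, $\sigma=\tanh$ and all letters share one matrix $R_a=R$. The embedding of a symbol is $u_a+v_a$, where the initial values $u_a\sim\mathcal N(0,I_d)$ are independent and the displacement $v_a$ is trained. In the \emph{transport network}, $\sigma$ is the identity, each letter has its own unconstrained matrix, $u=0$, and $v_a=0$ for $a\ne\star$. Its state is $R_{a_t}\cdots R_{a_1}x_0$ with $x_0=v_\star$. In both cases $\theta=(R,v,W)$ denotes the trained parameters.

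\subsection{What the learner sees}
A \emph{task} consists of unknown matrices $M_a\in\R^{r\times r}$ and an unknown vector $c_0$, and its targets are $c_t=M_{a_t}c_{t-1}$. A finite automaton with $r$ states is the case in which $c_t$ is the one-hot vector of the current state. Table~\ref{tab:tasks} pairs three classes of tasks with their losses.

Let $\D$ be any distribution on $\Sigma^L$. A training example is made by drawing a word from $\D$ and cutting it at an independent uniform length $\tau\in\{0,\dots,L\}$. The learner receives the prefix and the single label $c_\tau$. In row (c) the label may be any random vector of norm at most one whose conditional mean, given the prefix, is $c_\tau$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & task & loss $\ell(y,c)$ & error $\err(y,c)$\\
\midrule
(a) & $M_a$ permutation matrices, $c_0$ one-hot & $-\log\ip{c}{\softmax y}$ & $1-\ip{c}{\softmax y}$\\[2pt]
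(b) & $\norm{M_ay}_1\le\norm{y}_1$ for all $y$, $\norm{c_0}_1\le1$ & $\err(y,c)^2$ & $\sum_g\sqrt{(y_g-c_g)^2+(\nu/r)^2}$\\[2pt]
(c) & $M_a^\top SM_a\preceq S$, with $I\preceq S\preceq\kappa I$ & $\norm{y-c}^2$ & $\norm{S^{1/2}(y-c)}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Tasks and losses.} Row (a) contains every finite group, row (b) every finite automaton, and row (c) every finitely generated subgroup of $O(r)$. The number $\nu>0$ is a small smoothing parameter. The learner does not know $S$. In rows (a) and (b) we set $S=I$ and $\kappa=1$.}
\label{tab:tasks}
\end{table}

\subsection{What descent learns}
To measure sensitivity, add a probe $\xi_t\in\R^d$ to each state $x_t$, and at $\xi=0$ form the matrices
\[
Y_t=[\,y_t,\ \partial y_t/\partial\xi\,],\qquad Z_t=[\,z_t,\ \partial z_t/\partial\xi\,].
\]
Their blocks are the Jacobians of backpropagation through time. With $\En$ the average over the training set and all matrix norms Frobenius, the objective is
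\begin{equation}\label{eq:objective}
F(\theta)=\En\bigl[\ell(y_\tau,\text{label})+e^{\Omega}\bigr],\qquad
\Omega=\lambda\sum_{t\le\tau}\phi(Y_t)+\mu\sum_{t\le\tau}\norm{Z_t}^2+\mu\norm{\theta}^2 .
\end{equation}
Here $\phi(Y)=\norm Y^2$ in rows (a) and (c). In row (b), $\phi(Y)=\sum_g(\sqrt{1+\norm{Y_g}^2}-1)$, summed over the rows $Y_g$ of $Y$. The penalty does not involve the transitions $M_a$. Training starts at $\theta_0=0$ and runs
\begin{equation}\label{eq:gd}
\theta_{i+1}=\theta_i-\eta\nabla F(\theta_i)+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,\gamma^2I),
\end{equation}
with independent noise. It returns $\theta_i$ for a uniformly random $i<T$.

Fix $\epsilon,\delta\in(0,1/2)$, and let $N=\max(k,r,L,\kappa,1/\epsilon,1/\delta)$ be the size of the problem.

\begin{theorem}[Learning]\label{thm:learn}
There is an absolute constant $C$ with the following property. Take either network, any row of Table~\ref{tab:tasks}, any width $d\ge N^C$, and $n=d^3$ independent examples. There are $\nu,\lambda,\mu,\eta,\gamma\ge d^{-C}$ and $T\le d^C$, depending only on $(k,r,L,\kappa,\epsilon,\delta,d)$, such that for every task in that row and every distribution $\D$, with probability at least $1-\delta$ the returned network satisfies
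\begin{equation}\label{eq:goal}
\Pr_{w\sim\D}\Bigl[\max_{0\le t\le L}\err(y_t,c_t)>\epsilon\Bigr]\le\epsilon .
\end{equation}
\end{theorem}

For an automaton, \eqref{eq:goal} says that on all but an $\epsilon$ fraction of words the largest output names the correct state at \emph{every} position. A gradient of $F$ costs polynomially many arithmetic operations, so the total time is polynomial.

\paragraph{Large groups.}
The cost depends on the dimension of the label, which can be far smaller than the number of states. Label an element of $S_m$ by its permutation matrix divided by $m$. Then $r=m^2$, row (b) applies, and a group of order $m!$ is learned in time polynomial in $m$.

\paragraph{Hidden states.}
Let a permutation automaton with $m$ states and transition matrices $\Pi_a$ generate text, drawing the next letter in state $q$ from the distribution $Oe_q$. Suppose the $k\times m$ matrix $O$ has independent columns and least singular value $s$. Use the one-hot next letter as the label. Row (c) applies with
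\[
M_a=O\Pi_aO^+,\qquad S=m\,(O^+)^\top O^++I-OO^+,\qquad \kappa=m/s^2 .
\]
The network then learns the next-letter distribution from raw text, without seeing a state.

\section{Idle units determine the stationary points}\label{sec:idle}
Put $F_*=6+\log r$, so that $F(0)\le F_*-1$. Call $\theta$ \emph{stationary} if
\[
F(\theta)\le F_*,\qquad \norm{\nabla F(\theta)}\le1/d,\qquad \nabla^2F(\theta)\succeq-I/d .
\]
Call it \emph{$B$-bounded} if $\norm\theta$, $\norm{Y_t}$ and $\norm{Z_t}$ are at most $B$ on every training example. In this section $\lambda=\mu=0$, so $F$ is the ordinary training loss plus one.

\subsection{Stationarity forces one-step lookahead}
\begin{theorem}[Lookahead]\label{thm:look}
With probability at least $1-\delta$ over the embeddings, every $B$-bounded stationary point has the following property. For any matrices $A_a$ and vector $b$ with entries in $[-1,1]$, the predictor $\tilde y_0=b$, $\tilde y_t=A_{a_t}y_{t-1}$ satisfies
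\[
\bigl|\En\ip{\nabla\ell(y_\tau)}{\tilde y_\tau}\bigr|\le\poly(N,B,\log d)\,d^{-1/4}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
A typical unit has weights and sensitivities of order $d^{-1/2}$. Add $s$ times a row of $W$ to its incoming weights, so that it reads one coordinate of $y_{t-1}$, and add $s'$ to one of its readout weights. The rest of the network barely depends on this unit, so the second derivative in $s$ nearly vanishes. The second derivative in $s'$ is bounded. A nearly positive semidefinite Hessian then forces the mixed derivative to be small. That derivative is the correlation of the residual with the copied output, gated by the slope of $\sigma$ at the current letter. Averaging over units isolates each letter (Theorem~\ref{a:look}).
\end{proof}

\subsection{Lookahead forces correct tracking}
\begin{theorem}[No bounded spurious minima]\label{thm:land}
There is an absolute constant $C$ such that the following holds for $B\ge1$, $d\ge(NB)^C$, $n=d^3$ and $\nu$ as in~\eqref{eq:nu}. With probability at least $1-\delta$, every $B$-bounded stationary point of the unpenalized loss satisfies~\eqref{eq:goal}.
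\end{theorem}
\begin{proof}[Proof sketch]
Take $A_a=M_a$. By convexity and Theorem~\ref{thm:look}, the loss of $\tilde y$ is, up to a small error, at least the loss of $y$ plus a squared discrepancy between the two. But the loss of $\tilde y$ at length $t$ is at most the loss of $y$ at length $t-1$. Summed over $t$ the losses cancel, so the discrepancies are small. Errors then accumulate additively from length zero (Theorem~\ref{a:land}).
\end{proof}
A local minimum below the initial loss can thus fail only if its weights, activations or Jacobians grow as a power of the width.

\section{From stationary points to training guarantees}\label{sec:descent}
The penalty supplies the bound $B$. It must do so without creating local minima of its own, and this dictates its form.

\begin{proof}[Proof sketch of Theorem~\ref{thm:learn}]
Because of the exponential in~\eqref{eq:objective}, a bound on $F$ gives $\Omega=O(\log n)$ on every example. The required width therefore depends only polylogarithmically on $n$, and the sample can outnumber the parameters. Recruiting an idle unit now has two costs. The unit inherits the sensitivity of an output, which is negligible because $\mu$ is much smaller than $\lambda$. The sensitivity of the output also changes. This second cost is not small term by term, but it telescopes as the loss does, since $M_a$ essentially does not increase $\phi$. Theorem~\ref{thm:land} therefore extends to the penalized objective. Bounded Jacobians also bound the first three derivatives of $F$ by a polynomial, so noisy descent reaches a stationary point in polynomial time (Lemma~\ref{a:descent}).
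\end{proof}

The guarantee for the raw weights stops at length $L$. When the data exercise every transition, a model that is exact at all lengths can be read off the network.

\begin{corollary}[Extraction]\label{cor:extract}
Let the task be a finite automaton in which each pair of a reachable state and a letter is used by a word from $\D$ with probability at least $p$. From a network satisfying~\eqref{eq:goal} with $\epsilon\le p/4$, and $O(p^{-2}\log(kr/\delta))$ unlabelled words, the transition table is recovered with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
On each word, record the triples (predicted state, letter, next predicted state). Each true transition appears with probability at least $3p/4$, and any other triple with probability at most $p/4$. Keep the triples that appear in a fraction at least $p/2$ of the words, and apply Hoeffding's inequality.
\end{proof}

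\section{What the data must supply}\label{sec:limits}
\begin{proposition}[Three obstructions]\label{prop:limits}
\leavevmode
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}\setlength{\itemsep}{0pt}
\item There is a distribution on words over $L+1$ letters such that, for any $m$ fixed features, some two-state permutation automaton forces mean squared error at least $1-m2^{-L}$ on every linear prediction of its final state, coded as $\pm1$.
\item A polynomial-time, distribution-free learner for five-state permutation automata from words of length exactly $L$ would PAC-learn Boolean formulas.
\item So would such a learner for finite automata from prefixes of uniform length labelled only by acceptance.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
Two-state automata compute all parities, which are orthonormal. Five-state permutation automata evaluate formulas, by Barrington's theorem. These are standard arguments, and Appendix~\ref{app:limits} gives the details.
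\end{proof}
PAC-learning Boolean formulas in polynomial time would invert RSA \citep{kearns1994}. Part (i) applies to reservoirs and to tangent features at initialization, so the networks of Theorem~\ref{thm:learn} must learn their features. Part (ii) shows the effect of mixing lengths: a problem believed intractable for every algorithm becomes solvable by gradient descent.

\section{Related work and scope}
\paragraph{Training guarantees for composition.}
\citet{hardt2018} prove convergence for a class of time-invariant linear systems. Polynomial guarantees for nonlinear recurrent networks \citep{allenzhu2019rnn,wang2021} work near initialization, where Proposition~\ref{prop:limits}(i) is an obstacle. \citet{agazzi2023} show that fixed points of the infinite-width dynamics are optimal, without a polynomial bound on training time. \citet{wies2023} and \citet{huang2025} obtain guarantees when intermediate results are supplied as inputs, which reduces composition to a one-step problem. The closest result on the role of the data is that of \citet{wang2025}, who train a transformer on a permutation-composition task from a mixture of easy and hard instances. \citet{marchetti2026} and \citet{he2026} analyse group composition in feedforward networks, and \citet{howe2026} studies the failures of linear recurrences experimentally. Theorem~\ref{thm:learn} differs in treating all automata and all input distributions, with a recurrent state that is itself learned.

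\paragraph{Sources of the method.}
That a spare unit turns local optimality into a global comparison is familiar from factorized models \citep{haeffele2015}. \citet{allenzhu2019three} and \citet{bai2020} use second-order stationarity in wide networks to go beyond linearization. \citet{blasiok2024} compare a loss minimizer with post-processings of its own output. The telescoping step resembles the performance difference lemma \citep{kakade2002}. Jacobian penalties appear in \citet{pascanu2013} and \citet{wei2019}, and the saddle-escape argument is that of \citet{jin2017}. The new steps are the derivation of the one-step recursion from the Hessian of a recurrent network, and a penalty that controls explosion while preserving that recursion.

\section{Discussion and limitations}
Width plays two roles in composition. A few dimensions suffice to hold the automaton, while the surplus lets descent test a one-step improvement without disturbing what it has learned. A network of minimal width has no such surplus. Our theorem does not cover that regime or the orthogonality constraint of \citet{sarkar2026}.

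Three other restrictions remain. Polynomial-time convergence is proved only with the penalty, which uses full Jacobians, and we do not know whether gradient clipping can replace it. Cross-entropy is covered only for permutation automata, because merging two states is not linear in the logits. Finally, we do not show that the raw weights extrapolate beyond the training length.

\appendix
\section{Full statements and proofs}\label{app:proofs}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theHtheorem}{A.\arabic{theorem}}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
main text & proof\\
\midrule
Theorem~\ref{thm:learn} (learning) & Theorem~\ref{a:land} and Lemma~\ref{a:descent}\\
Theorem~\ref{thm:look} (lookahead) & Theorem~\ref{a:look}, plain case\\
Theorem~\ref{thm:land} (no bounded spurious minima) & Theorem~\ref{a:land}, plain case\\
Proposition~\ref{prop:limits} (obstructions) & Appendix~\ref{app:limits}\\
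\bottomrule
\end{tabular}
\end{center}

\subsection{Setting and conventions}
Write $\norm Y_S^2=\tr(Y^\top SY)$. A second subscript selects a coordinate or a row, so $Z_{t,j}$ is row $j$ of $Z_t$. The gradient $\nabla\ell$ is taken in the first argument. Set
\begin{equation}\label{eq:nu}
\nu=\frac{\epsilon^3}{8(L+1)^2(F_*+4)},\qquad \Gamma=\kappa+rL+\log^2(r/\nu).
\end{equation}
We treat two cases together.
\begin{itemize}\setlength{\itemsep}{0pt}
\item In the \emph{penalized case}, $\lambda=\nu/\Gamma$, the value of $\mu\in(0,1]$ is chosen in Theorem~\ref{a:land}, and we consider points with $F\le F_*+2$.
\item In the \emph{plain case}, $\lambda=\mu=0$, and we consider only $B$-bounded points.
\end{itemize}
The letter $P$ denotes a bound that is a fixed polynomial in $N$ and $\log d$, and also in $B$ in the plain case. \emph{It never depends on $\mu$.} The letter $K$ denotes such a bound that may, in the penalized case, also be polynomial in $1/\mu$. Both may change from line to line.

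In both cases, on every training example,
\begin{equation}\label{eq:bounds}
\norm W,\ \norm{Y_t}\le P,\qquad \norm\theta,\ \norm{Z_t}\le K,\qquad\text{and also}\qquad \En e^\Omega\le P .
\end{equation}
In the plain case this is the hypothesis. In the penalized case all terms of $F$ and of $\Omega$ are nonnegative, so each example has $\Omega\le\log(n(F_*+2))\le P$. The bounds follow because $1/\lambda\le P$ and $W$ is a block of $Y_0$.

On arguments of norm at most $P$, the first three derivatives of $\ell$ and $\phi$ have operator norm at most $P$. The first four derivatives of $\sigma$ are bounded by an absolute constant, and $|\sigma'|\le1$.

\subsection{Perturbing one unit}
The first lemma is the reason no estimate is exponential in $L$.

\begin{lemma}[Propagation]\label{a:prop}
Fix a training example and let $D_t=\diag\sigma'(z_t+u_{a_t})$. If vectors or matrices satisfy $p_0=f_0$ and $p_{t+1}=R_{a_{t+1}}D_tp_t+f_{t+1}$, then $\norm{p_t}\le K\max_i\norm{f_i}$.
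\end{lemma}
\begin{proof}
The solution is $p_t=f_t+\sum_{i<t}(\partial z_t/\partial\xi_i)D_if_i$, and each $\partial z_t/\partial\xi_i$ is a block of $Z_t$.
\end{proof}

On a training example, define the \emph{activity} $\rho_j\ge0$ of unit $j$ by
\[
\rho_j^2=\norm{We_j}^2+\sum_{a\in\Sigma}\bigl(\norm{R_ae_j}^2+\norm{R_a^\top e_j}^2\bigr)+v_{\star,j}^2+\sum_{t\le\tau}\norm{Z_{t,j}}^2 .
\]
By~\eqref{eq:bounds}, $\sum_j\rho_j^2\le K$. In particular $\rho_j^2\le K\rho_j$.

We use three perturbations of size $s$. Each adds a term $s\psi_te_j$ to the formula for $z_t$, for a scalar \emph{signal} $\psi_t$. Here $W_g$ is row $g$ of the unperturbed readout, and $y_{-1}=0$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item In either network, add $se_j$ to $v_\star$. The signal is $\psi_t=\one{t=0}$.
\item In the transport network, add $se_jW_g$ to one matrix $R_a$. The signal is $\psi_t=\one{a_t=a}\,y_{t-1,g}$.
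\item In the Elman network, add $se_jW_g$ to $R$. The signal is $\psi_t=y_{t-1,g}$.
\end{enumerate}
Put $\Psi_t=[\psi_t,\partial_\xi\psi_t]$ and $X_t=[x_t,\partial_\xi x_t]$. At $s=0$, the row $\Psi_t$ does not depend on $j$, and $\norm{\Psi_t}\le P$.

\begin{lemma}[An idle unit copies its signal]\label{a:idle}
At $s=0$, with errors measured in Frobenius norm,
\[
\partial_sY_t,\ \partial_s^2Y_t,\ \partial_s^2Z_t=O(K\rho_j),\qquad
\partial_sZ_t=e_j\Psi_t+O(K\rho_j),
\]
\[
\partial_sX_{t,j}=\sigma'(u_{a_t,j})\Psi_t+O(K\rho_j),\qquad \norm{X_{t,j}}\le2+\rho_j .
\]
\end{lemma}
\begin{proof}
Let $\bar z_t=z_t-s\psi_te_j$, the result of applying the old weights to the perturbed state. Let
\[
h_t=\sigma(\bar z_{t,j}+u_{a_t,j}+s\psi_t)-\sigma(\bar z_{t,j}+u_{a_t,j}).
\]
Then $\bar z_0=v_\star$, and in terms of the old weights
\begin{align*}
\bar z_{t+1}&=R_{a_{t+1}}\bigl(\sigma(\bar z_t+u_{a_t})+\xi_t\bigr)+v_{a_{t+1}}+h_t\,R_{a_{t+1}}e_j,\\
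y_t&=W\bigl(\sigma(\bar z_t+u_{a_t})+\xi_t\bigr)+h_t\,We_j .
\end{align*}
We claim that the derivatives $\partial_s$, $\partial_s^2$, $\partial_s\partial_\xi$ and $\partial_s^2\partial_\xi$ of $\bar z_t$ and $y_t$ at $(s,\xi)=0$ are $O(K\rho_j)$. We prove this in the order listed, for all $t$ at once. The derivatives $\partial_\xi\bar z_t$ and $\partial_\xi y_t$ are at most $K$ by~\eqref{eq:bounds}.

Apply one of the four operators to the first equation. The result is the recursion of Lemma~\ref{a:prop}, with sources of two kinds. The first kind comes from a higher derivative of $\sigma$. It is $R_{a_{t+1}}$ times a bounded diagonal matrix times a rowwise product of lower derivatives of $\bar z_t$. At most one factor is a matrix, since $\xi$ is differentiated at most once, and at least one factor involves $s$. Since $\norm{\diag(p)Q}\le\norm p\norm Q$, the source is $O(K\rho_j)$.

The second kind is $R_{a_{t+1}}e_j$, of norm at most $\rho_j$, times a derivative of $h_t$. The function $h_t$ vanishes identically at $s=0$. Its derivatives there involve only $\psi_t$ and strictly lower derivatives of $\bar z_{t,j}$ and $\psi_t$, so they are at most $K$. Lemma~\ref{a:prop} proves the claim for $\bar z_t$, and the second equation gives it for $y_t$.

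The estimates for $Y_t$ and $Z_t$ follow, using $z_t=\bar z_t+s\psi_te_j$. Finally,
\[
X_{t,j}=\bigl[\sigma(z_{t,j}+u_{a_t,j}),\ \ \sigma'(z_{t,j}+u_{a_t,j})\,\partial_\xi z_{t,j}+\partial_\xi\xi_{t,j}\bigr],
\]
which has norm at most $2+\rho_j$ in both networks. Its $s$-derivative is $\sigma'\,\partial_sZ_{t,j}+[0,\ \sigma''\,\partial_sz_{t,j}\,\partial_\xi z_{t,j}]$, with $\sigma'$ and $\sigma''$ evaluated at $z_{t,j}+u_{a_t,j}$. Both $|z_{t,j}|$ and $\norm{\partial_\xi z_{t,j}}$ are at most $\rho_j$, which gives the remaining estimate.
\end{proof}

\subsection{Lookahead}
Regard the contribution $f=\ell+e^\Omega$ of one example as a function of $(Y_t)$, $(Z_t)$ and $\theta$. Its gradient in $Y_t$ is the \emph{residual}
\begin{equation}\label{eq:residual}
G_t=\one{t=\tau}\,[\nabla\ell(y_\tau),\,0]+\lambda e^\Omega\,\nabla\phi(Y_t),\qquad \norm{G_t}\le Pe^\Omega .
\end{equation}

\begin{theorem}[Lookahead]\label{a:look}
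With probability at least $1-\delta/3$ over the embeddings, the following holds at every stationary point under consideration. For any matrices $A_a$ and vector $b$ with entries at most $P$ in absolute value, put $\tilde Y_0=[b,0]$ and $\tilde Y_t=A_{a_t}Y_{t-1}$. Then
\[
\Bigl|\En\sum_{t\le\tau}\ip{G_t}{\tilde Y_t}\Bigr|\le P\sqrt\mu+Kd^{-1/4}.
\]
\end{theorem}
\begin{proof}
\emph{One unit.} Fix a unit $j$, a signal, and an output coordinate $i$. Apply the perturbation of size $s$, and also add $s'e_ie_j^\top$ to $W$. The second change does not affect $Z_t$, and
\[
Y_t(s,s')=Y_t(s,0)+s'e_iX_{t,j}(s).
\]
All derivatives below are at $s=s'=0$. The function $\norm\theta^2$ has first derivatives $O(K\rho_j)$, pure second derivatives at most $P$, and no mixed derivative. By Lemma~\ref{a:idle},
\[
\partial_s\norm{Z_t}^2=2\ip{Z_{t,j}}{\Psi_t}+O(K\rho_j)=O(K\rho_j),\qquad
\partial_s^2\norm{Z_t}^2=2\norm{\Psi_t}^2+O(K\rho_j).
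\]
The first two $s$-derivatives of $\ell$ and of $\phi(Y_t)$ are $O(K\rho_j)$. Hence $\partial_s\Omega=O(K\rho_j)$ and $\partial_s^2\Omega\le P\mu+K\rho_j$. The chain rule and $e^\Omega\ge1$ give
\[
f_{ss}\le e^\Omega(P\mu+K\rho_j),\qquad f_{s's'}\le e^\Omega(P+K\rho_j),
\]
where the second bound uses $\norm{X_{t,j}}\le2+\rho_j$. In $f_{ss'}$, every term other than $\sum_t\ip{G_t}{\partial_s\partial_{s'}Y_t}$ contains a factor $\partial_sY_t$ or $\partial_s\Omega$. Therefore
\[
f_{ss'}=\sum_t\sigma'(u_{a_t,j})\ip{G_t}{e_i\Psi_t}+O(e^\Omega K\rho_j).
\]

Put $\bar\rho_j=\En[e^\Omega\rho_j]$, which is at most $K$. The two directions in parameter space are orthogonal and have norm at most $P$. Since $\nabla^2F+I/d\succeq0$,
\[
F_{ss'}^2\le(F_{ss}+P/d)(F_{s's'}+P/d).
\]
Substituting the three estimates yields
\begin{equation}\label{eq:unit}
\Bigl|\En\sum_t\sigma'(u_{a_t,j})\ip{G_t}{e_i\Psi_t}\Bigr|\le P\sqrt\mu+K\sqrt{\bar\rho_j+1/d}.
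\end{equation}
By Cauchy--Schwarz and~\eqref{eq:bounds}, $d^{-1}\sum_j\bar\rho_j\le Kd^{-1/2}$. The right side of~\eqref{eq:unit} therefore averages over $j$ to at most $P\sqrt\mu+Kd^{-1/4}$.

\emph{Isolating a letter.} We show that a bound of this form holds for the absolute values of
\begin{equation}\label{eq:tests}
\En\ip{G_0}{[e_i,0]}\qquad\text{and}\qquad \En\sum_{t\ge1}\one{a_t=a}\ip{G_t}{e_iY_{t-1,g}} .
\end{equation}
In the transport network $\sigma'=1$, and averaging~\eqref{eq:unit} over $j$ suffices.

In the Elman network, let $m_1>0$ and $m_2>0$ be the mean and variance of $\sigma'$ at a standard Gaussian. The weights $\omega_{a,j}=(\sigma'(u_{a,j})-m_1)/m_2$ are bounded by an absolute constant, and $\E[\omega_{a,j}\sigma'(u_{a',j})]=\one{a=a'}$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/3$, for all $a,a'\in\Sigma$,
\[
\frac1d\sum_j\omega_{a,j}\sigma'(u_{a',j})=\one{a=a'}+O(Pd^{-1/2}),\qquad
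\frac1d\sum_j\frac{\sigma'(u_{\star,j})}{m_1}=1+O(Pd^{-1/2}).
\]
This event does not depend on $\theta$. On it, average the expression in~\eqref{eq:unit} with weights $1/m_1$ for the first signal and $\omega_{a,j}$ for the third. This bounds~\eqref{eq:tests}.

The quantity in the theorem is a linear combination of $r+kr^2$ terms of the form~\eqref{eq:tests}, with the entries of $b$ and $A_a$ as coefficients.
\end{proof}

\subsection{Telescoping over lengths}
From now on the lookahead predictor uses the true transitions. Put $b=\log(r/\nu)\,c_0$ in row (a), and $b=c_0$ in rows (b) and (c). Let $\tilde Y_0=[b,0]$ and $\tilde Y_t=M_{a_t}Y_{t-1}$, with first columns $\tilde y_t$. Define
\[
\Phi_t=\ip{\nabla\ell(y_t,c_t)}{S(\tilde y_t-y_t)}-\nu\,\ell(y_t,c_t),\qquad
\Delta_t=\err(y_t,c_t)-\err(\tilde y_t,c_t).
\]

\begin{lemma}[Three inequalities along a word]\label{a:tele}
For every $\theta$, every word of length $L$ and every $\tau\le L$,
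\begin{gather}
\sum_{t\le\tau}\ip{\nabla\phi(Y_t)}{S(\tilde Y_t-Y_t)}\le\Gamma,\label{eq:t1}\\
\sum_{t\le L}\Phi_t\le2\nu(L+1)-\sum_{t\le L}\Delta_t^2,\label{eq:t2}\\
\max_{t\le L}\err(y_t,c_t)\le\nu(L+1)+\sum_{t\le L}|\Delta_t| .\label{eq:t3}
\end{gather}
\end{lemma}
\begin{proof}
In rows (a) and (c), term $t$ of~\eqref{eq:t1} is $2\ip{Y_t}{S(\tilde Y_t-Y_t)}\le\norm{\tilde Y_t}_S^2-\norm{Y_t}_S^2$. For $t\ge1$ we have $\norm{\tilde Y_t}_S\le\norm{Y_{t-1}}_S$, so the sum is at most $\norm b_S^2\le\Gamma$. In row (b), convexity bounds term $t$ by $\phi(\tilde Y_t)-\phi(Y_t)$. The sum of the row norms of $Y$ lies between $\phi(Y)$ and $\phi(Y)+r$. Multiplication by $M_a$ does not increase that sum, because each column of $M_a$ has $\ell_1$ norm at most one. Thus $\phi(\tilde Y_t)\le\phi(Y_{t-1})+r$ and $\phi(\tilde Y_0)\le1$, and the total is at most $1+rL\le\Gamma$.

Let $V=\ell$ in rows (a) and (b), and $V=\err^2$ in row (c). For a fixed target, omitted from the notation, and all $y,y'$,
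\begin{equation}\label{eq:bregman}
V(y')-V(y)-\ip{\nabla\ell(y)}{S(y'-y)}\ge\bigl(\err(y')-\err(y)\bigr)^2 .
\end{equation}
In row (a) the left side is $\mathrm{KL}(\softmax y\,\|\,\softmax y')$, and Pinsker's inequality applies. In row (b), convexity of $\err$ gives $\ip{\nabla\ell(y)}{y'-y}\le2\err(y)(\err(y')-\err(y))$, which rearranges to~\eqref{eq:bregman}. In row (c) the left side is $\norm{y'-y}_S^2$, and the triangle inequality applies.

Write $\err_t$, $V_t$, $\ell_t$ for the values at $(y_t,c_t)$, and set them to zero for $t=-1$. Then for all $t\ge0$,
\begin{equation}\label{eq:step}
\err(\tilde y_t,c_t)\le\err_{t-1}+\nu,\qquad V(\tilde y_t,c_t)\le V_{t-1}+\nu\ell_{t-1}+2\nu .
\end{equation}
For $t=0$ this follows from the choice of $b$; in row (a) the correct class receives probability at least $1/(1+\nu)$. For $t\ge1$ the pair $(\tilde y_t,c_t)$ is the image of $(y_{t-1},c_{t-1})$ under $M_{a_t}$, and in rows (a) and (c) this map increases neither $\err$ nor $V$. In row (b), use $\norm{y-c}_1\le\err(y,c)\le\norm{y-c}_1+\nu$ and $(x+\nu)^2\le(1+\nu)x^2+2\nu$.

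Combining~\eqref{eq:bregman} and~\eqref{eq:step},
\[
\Phi_t\le(V_{t-1}+\nu\ell_{t-1})-(V_t+\nu\ell_t)+2\nu-\Delta_t^2 ,
\]
which sums to~\eqref{eq:t2}. Finally $\err_t\le\err_{t-1}+\nu+\Delta_t$ gives~\eqref{eq:t3}.
\end{proof}

\subsection{Stationary points generalize}
\begin{theorem}[Landscape]\label{a:land}
There are an absolute constant $C$ and, in the penalized case, a choice of $\mu$ with $1/\mu\le\poly(N,\log d)$ such that the following holds. Let $d\ge N^C$ in the penalized case and $d\ge(NB)^C$ in the plain case. With probability at least $1-2\delta/3$, every stationary point under consideration satisfies~\eqref{eq:goal}.
\end{theorem}
\begin{proof}
\emph{An inequality on the sample.} Moving $W$ in the direction $SW$ moves $Y_t$ in the direction $SY_t$ and leaves $Z_t$ fixed. The gradient condition gives
\[
\En\Bigl[\sum_t\ip{G_t}{SY_t}+2\mu e^\Omega\ip{W}{SW}\Bigr]\le P/d ,
\]
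and $\ip W{SW}\ge0$. Apply Theorem~\ref{a:look} with the matrices $SM_a$ and the vector $Sb$, and subtract:
\begin{equation}\label{eq:vi}
\En\sum_t\ip{G_t}{S(\tilde Y_t-Y_t)}\ge-P\sqrt\mu-Kd^{-1/4}.
\end{equation}
In the penalized case choose $\mu$ so that this $P\sqrt\mu$ equals $\nu/2$. This is possible because $P$ does not depend on $\mu$. Every $K$ is now polynomial in $N$ and $\log d$, and in $B$ in the plain case. For $C$ large enough, each term $Kd^{-1/4}$ in this proof is at most $\nu/2$. In particular the right side of~\eqref{eq:vi} is at least $-\nu$.

Let $\widehat\Phi$ be $\Phi_\tau$ computed with the observed label in place of $c_\tau$. Insert~\eqref{eq:residual} into~\eqref{eq:vi}, and use~\eqref{eq:t1} and $\lambda\Gamma=\nu$:
\begin{equation}\label{eq:emp}
\En\widehat\Phi\ge-\nu-\nu\,\En e^\Omega-\nu\,\En\ell\ge-\nu(F_*+1).
\end{equation}

\emph{Passing to the distribution.} Outputs on unseen words may be large, so we truncate. Let $B_*\le P$ be the bound on $\norm{Y_t}$ in~\eqref{eq:bounds}. Define
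\[
\chi_t=\min\Bigl\{1,\ \max\bigl\{0,\ B_*+1-\max_{i\le t}\norm{y_i}\bigr\}\Bigr\}.
\]
This is non-increasing in $t$, depends only on the first $t$ letters, and equals one on the training examples.

As functions of $(y_0,\dots,y_\tau)$, both $\chi_\tau\widehat\Phi$ and $1-\chi_\tau$ are bounded by $K$ and $K$-Lipschitz. On the ball $\norm\theta\le K$, the outputs on any word are $(Kd)^{O(L)}$-Lipschitz in $\theta$, by induction on~\eqref{eq:net}. There are at most $Pd^2$ parameters. Hence a set of $\exp(Kd^2)$ parameter values approximates both families uniformly within $1/d$. Condition on the embeddings. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$, sample means and expectations differ throughout the ball by at most $K\sqrt{d^2/n}=Kd^{-1/2}$. With~\eqref{eq:emp}, this gives
\[
\E[\chi_\tau\widehat\Phi]\ge-\nu(F_*+1)-Kd^{-1/2},\qquad \E[1-\chi_\tau]\le Kd^{-1/2}.
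\]

In row (c), $\nabla\ell$ is affine in the label and $\ell$ is convex in it, so conditioning on the prefix gives $\E[\chi_\tau\Phi_\tau]\ge\E[\chi_\tau\widehat\Phi]$. In the other rows $\widehat\Phi=\Phi_\tau$. Since $\tau=L$ with probability $1/(L+1)$, we have $\E[1-\chi_L]\le Kd^{-1/2}\le\epsilon/2$. Also $0\le\chi_\tau-\chi_L\le1-\chi_L$, and $|\Phi_\tau|\le K$ wherever $\chi_\tau>0$. We may therefore replace $\chi_\tau$ by $\chi_L$ at a cost of $Kd^{-1/2}$. As $\tau$ is uniform and independent of the word,
\[
\frac1{L+1}\,\E\Bigl[\chi_L\sum_{t\le L}\Phi_t\Bigr]\ge-\nu(F_*+2).
\]

\emph{Conclusion.} By~\eqref{eq:t2}, $\E[\chi_L\sum_t\Delta_t^2]\le(L+1)\nu(F_*+4)$. If some position of a word has error above $\epsilon$, then~\eqref{eq:t3} and $\nu(L+1)\le\epsilon/2$ give $\sum_t\Delta_t^2\ge\epsilon^2/(4(L+1))$. By Markov's inequality and~\eqref{eq:nu}, this happens with probability at most
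\[
\E[1-\chi_L]+\frac{4(L+1)^2\nu(F_*+4)}{\epsilon^2}\le\frac\epsilon2+\frac\epsilon2 .\qedhere
\]
\end{proof}

\subsection{Descent reaches a stationary point}
The last step of the next proof is the coupling argument of \citet{jin2017}. We give it in full because $F$ has polynomial derivative bounds only on a sublevel set.

\begin{lemma}[Descent]\label{a:descent}
In the penalized case of Theorem~\ref{a:land}, there are $\eta,\gamma\ge d^{-O(1)}$ and $T\le d^{O(1)}$ such that, for every training set and all embeddings, the iteration~\eqref{eq:gd} returns a stationary point with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
\emph{Smoothness.} At a point with $F\le F_*+2$, differentiate~\eqref{eq:net} at most three times along unit directions in $\theta$ and at most once in $\xi$. Each derivative of $z_t$ obeys the recursion of Lemma~\ref{a:prop}. Its source is a sum of boundedly many products of weights, lower derivatives, derivatives of $\sigma$, and the state, whose norm is at most $\sqrt d+K$. Induction on the order, which is at most four, bounds all these derivatives by $d^{O(1)}$. Also $e^\Omega\le n(F_*+2)$. Hence the first three derivatives of $F$ are bounded on $\{F\le F_*+2\}$ by some $\beta=d^{O(1)}$, $\beta\ge1$, independent of the data. By the gradient bound, this set contains the ball of radius $2/\beta$ around any point with $F\le F_*$.

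\emph{Most times are quiet.} For an integer $m$ chosen below, set
\[
\eta=\frac1{\beta^{2}},\quad \alpha=\frac1{6\beta dm^2},\quad T=\Bigl\lceil\frac{18mF_*}{\eta\alpha^2\delta}\Bigr\rceil,\quad \alpha_0=\frac\alpha{2\beta T},\quad \gamma=\alpha_0\sqrt{\frac{\delta}{18T\dim\theta}} .
\]
Consider $2T$ steps. By Markov's inequality, all noise vectors have norm at most $\alpha_0$, except with probability $\delta/9$. On that event, induction gives
\[
F(\theta_{i+1})\le F(\theta_i)-\tfrac\eta2\norm{\nabla F(\theta_i)}^2+\beta\alpha_0,\qquad F(\theta_i)\le F(0)+1\le F_* ,
\]
and so $\sum_i\norm{\nabla F(\theta_i)}^2\le2F_*/\eta$. Call a time $i<T$ \emph{quiet} if the gradient has norm at most $\alpha$ at times $i,\dots,i+m-1$. At most $2mF_*/(\eta\alpha^2)\le\delta T/9$ times are not quiet.

\emph{Saddles are rarely quiet.} Fix $i$ and condition on $\theta_i$. Suppose that $F(\theta_i)\le F_*$ and that $\nabla^2F(\theta_i)$ has an eigenvalue below $-1/d$. The matrix $A=I-\eta\nabla^2F(\theta_i)$ is positive semidefinite, with top eigenvalue $\varrho\ge1+\eta/d$ and a corresponding unit eigenvector $e$. A quiet continuation with noise bounded by $\alpha_0$ stays for $m$ steps within $2m\alpha$ of $\theta_i$. On that ball the Hessian differs from $\nabla^2F(\theta_i)$ by at most $2\beta m\alpha\le1/(3m)$ in operator norm.

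Take two such continuations whose noise differs only by $xe$ at the first step. Each later step multiplies their difference by a matrix within $1/(3m)$ of $A$. The product of these $m-1$ matrices differs from $A^{m-1}$ by at most
\[
\bigl(\varrho+\tfrac1{3m}\bigr)^{m-1}-\varrho^{m-1}\le\tfrac12\varrho^{m-1}.
\]
The final difference thus has norm at least $|x|\varrho^{m-1}/2$. It is also at most $4m\alpha\le1$, so $|x|\le2\varrho^{1-m}$. Given all the other noise, the Gaussian $\ip{\zeta_i}{e}$ must therefore lie in an interval of this length, which has probability at most $(1+\eta/d)^{1-m}/\gamma$. Since $1/\gamma$ is polynomial in $m$ and $d$, some $m=O((d/\eta)\log d)$ makes this at most $\delta/9$.

Outside three events of probability at most $\delta/9$ each, the returned point has $F\le F_*$, gradient norm at most $\alpha\le1/d$, and Hessian at least $-I/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
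Choose $\nu$ by~\eqref{eq:nu}, $\lambda=\nu/\Gamma$, $\mu$ by Theorem~\ref{a:land}, and $\eta,\gamma,T$ by Lemma~\ref{a:descent}. With probability at least $1-2\delta/3$ every stationary point satisfies~\eqref{eq:goal}. With probability at least $1-\delta/3$ the returned point is stationary.
\end{proof}

\subsection{The three obstructions}\label{app:limits}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Let $\Sigma=\{0,\dots,L\}$, and let the letters $a_t$ be independent and uniform on $\{0,t\}$. For $J\subseteq\{1,\dots,L\}$, let the letters in $J$ swap the two states and the other letters fix them. The final states, as functions of the word, are the $2^L$ orthonormal parities. Their squared projections onto a space of dimension at most $m$ sum to at most $m$, so one of them is at most $m2^{-L}$.

(ii) We use the theorem of \citet{barrington1989}: a Boolean formula is computed by a sequence of polynomially many instructions, each reading one variable and returning an element of $S_5$, whose product is a fixed five-cycle when the formula is true and the identity otherwise. After inserting identity instructions, the variables are read in cyclic order and the length $L$ depends only on the size of the formula and the number of variables. Encode an assignment as the word whose letter $t$ is the pair of $t$ and the bit read at step $t$. The encoding does not depend on the formula. The instructions define a five-state permutation automaton on these $2L$ letters, and its final state determines and is determined by the value of the formula. Labelled assignments thus give labelled words, and a predictor for the state predicts the formula.

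(iii) Add a position counter to that automaton, and accept only at length $L$ in the state that signals truth. Every shorter prefix is rejected, so labelled prefixes can be generated from labelled assignments. Error $\epsilon/(L+1)$ on prefixes gives error at most $\epsilon$ on the formula.
\end{proof}

\end{document}
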